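# A Sharp Dependence Condition for Asymptotically Exact Directional FDR Control in Sparse GLMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signs of the coefficients of a sparse generalized linear model (GLM) can be selected by thresholding $p$ correlated debiased Lasso statistics. Suppose that $O(p^{1+\rho})$ pairs of statistics have non-negligible correlation, and that $O(p)$ pairs have absolute correlation above $r$. Existing proofs that the false discovery proportion (FDP) converges to its nominal level $\alpha$ stop at $\rho=(1-r)/(1+r)$. We show that the true boundary is $\rho=1-r$. If $\rho+r<1$, the directional FDP converges to $\alpha$ for every such correlation matrix, provided that the statistics are asymptotically linear, $o(p)$ coefficients are nonzero, and at least $\log p$ signals are strong. If in addition no off-diagonal correlation exceeds $r$ in absolute value, the number of sign errors at a Bonferroni threshold is asymptotically Poisson. For block correlation matrices, the FDP converges to $\alpha/2$ when $\rho+r=1$ and to $0$ when $\rho+r>1$. With $p^\sigma$ strong signals, the boundary for the FDP moves to $\rho+r(1-\sigma)=1$. We also show that FDP control can fail altogether when only a fraction $(\log p)^{-A}$ of the pairs is correlated, for any fixed $A$.

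## 1 Introduction

In a GLM with many covariates, the debiased Lasso gives an approximately normal statistic for each coefficient (Zhang and Zhang, 2014; van de Geer et al., 2014). These statistics are dependent. Their correlation matrix is the standardized inverse of the Fisher information, which is determined by the design and need not have any simple structure.

To select coefficients, one usually applies a version of the procedure of Benjamini and Hochberg (1995), which targets the false discovery rate (FDR). The procedure replaces the unknown number of false discoveries by its expectation. It is asymptotically exact when the ratio of the two tends to one at the selected threshold. In a sparse model, that threshold lies far in the tail. One therefore needs a law of large numbers for rare, dependent events.

Liu and Shao (2014) prove such a law when each statistic is appreciably correlated with $O(p^\rho)$ others, all correlations are at most $r$ in absolute value, and

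$$\rho<\frac{1-r}{1+r}.\tag{1}$$

Related arguments appear in Liu (2013), Belloni et al. (2018) and Javanmard and Javadi (2019). Cui, Jia, Xiao and Zhang (2021) control the directional FDR in sub-Gaussian GLMs under their condition (C7), which links $\rho$ and $r$ by the same curve. The exponent goes back to the work of Berman (1964) on Gaussian maxima; see Leadbetter et al. (1983, Section 4.3).

A variance calculation cannot improve (1). Beyond that curve, the number of exceedances of $\sqrt{2\log p}$ in equicorrelated blocks has a variance that exceeds its squared mean by a power of $p$.

For special matrices, more is known. Equicorrelated blocks form a two-level generalized random energy model, whose extremes behave as under independence when $\rho<1-r$ (Bovier and Kurkova, 2004). Heiny et al. (2026) pass (1) for an equicorrelated field indexed by pairs, where $\rho=1/2$. Both results concern an explicit covariance structure.

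Other work addresses different questions. Delattre and Roquain (2016) and Kluger and Owen (2024) prove central limit theorems for the FDP. Dobriban (2026), Lei (2026) and Shang and Guo (2026) study how far its mean can exceed the nominal level.

This article determines how far (1) can be relaxed when nothing is assumed about the arrangement of the correlated pairs. There are three contributions.

First, for asymptotically linear statistics, the FDP limit holds whenever $\rho+r<1$ and enough signals are strong (Theorem 1). If all off-diagonal correlations are bounded by $r$, Poisson and Gumbel limits hold in the same range (Theorem 2). At $r=1/2$, the admissible neighbourhood size grows from $p^{1/3}$ to $p^{1/2}$. As $r\to1$, the exponent doubles.

Second, both limits fail in explicit regression models on and above the new boundary (Theorem 3).

Third, even the one-sided FDP guarantee of Cui et al. cannot be extended to all matrices with $o(p^2)$ correlated pairs (Theorem 4).

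The main step is to show that deleting a negligible fraction of the exceedances breaks up all their large clusters. We encode the clusters in a substochastic matrix. Slepian's inequality shows that this matrix has little mass inside any small set of indices. A spectral argument, adapted from the study of small-set expansion (Arora et al., 2015), then shows that it has little mass in total.

Section 2 introduces the model and the statistics. Section 3 gives the limit theorems, and Section 4 gives the examples. The proofs are in the Supplementary Materials.

## 2 Notations, Model Settings and Debiased Lasso

### 2.1 Notations

Write $[p]=\{1,\dots,p\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{\mathrm{op},1}$ is the largest absolute column sum. The standard normal density and distribution function are $\phi$ and $\Phi$, and we put $Q=1-\Phi$ and $G=2Q$. For a vector $x$, let

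$$N_x(t)=|\{j:x_j\ge t\}|.$$

Limits are taken as $p\to\infty$ with $n=n(p)$. The positive constants $c$ and $C$ may change from line to line.

### 2.2 Model settings

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\in[n]$, with

$$\mathbb E(y_i\mid x_i)=\dot b(x_i^T\beta^0),\qquad \operatorname{Var}(y_i\mid x_i)=\ddot b(x_i^T\beta^0).$$

Let $S$ be the support of $\beta^0$, and put $s_0=|S|$ and $s=s_0\vee1$. Let $\Sigma=\mathbb E\,x_1x_1^T\ddot b(x_1^T\beta^0)$, $\Theta=\Sigma^{-1}$ and $\Theta^0_{jk}=\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$.

Put $\ell_n(\beta)=n^{-1}\sum_i\{y_ix_i^T\beta-b(x_i^T\beta)\}$ and $\Sigma_n(\beta)=-\ddot\ell_n(\beta)$. The Lasso $\widehat\beta$ minimizes $-\ell_n(\beta)+\lambda\|\beta\|_1$. Row $j$ of the CLIME estimator $\widehat\Theta$ (Cai et al., 2011) minimizes $\|\omega\|_1$ subject to $\|\Sigma_n(\widehat\beta)\omega-e_j\|_\infty\le\lambda_n$. As in Cui et al. (2021), set

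$$\widehat\beta^d=\widehat\beta+\widehat\Theta\dot\ell_n(\widehat\beta),\qquad T_j=\sqrt n\,\widehat\beta^d_j\big/\widehat\Theta_{jj}^{1/2}.\tag{2}$$

### 2.3 Regularity conditions for the debiased estimator

The theorems use only the following form of asymptotic linearity.

**Definition 1.** A vector of statistics $T$ is *regular with correlation matrix $R$* if $T=\mu+U+\Delta$, where:

- $\mu$ may be random, and $\operatorname{sign}(\mu_j)=\operatorname{sign}(\beta_j^0)$ for all $j$;
- $\|\Delta\|_\infty=o_p(1/\sqrt{\log p})$;
- $U=\sum_i\xi_i$ is a sum of independent centered vectors, $\operatorname{Cov}(U)=R$ has unit diagonal, and

$$(\log p)^{3/2}(\log\log p)^2\sum_i\mathbb E\|\xi_i\|_\infty^3\to0.$$

A Gaussian $U$ always qualifies, since it can be split into arbitrarily many summands. For the statistics (2), let $M=\|\Theta\|_{\mathrm{op},1}$, and let $d$ be the largest number of nonzero entries in a row of $\Theta$. Consider the following conditions.

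- **(A1)** $\|x_i\|_\infty$ and $\|\beta^0\|_1$ are bounded by constants.
- **(A2)** Given $x_i$, the error $\varepsilon_i=y_i-\dot b(x_i^T\beta^0)$ is sub-Gaussian with bounded variance proxy. The function $\ddot b$ is positive and locally Lipschitz on $\mathbb R$.
- **(A3)** $M^3s(s+d)(\log p)^{3/2}(\log\log p)^2=o(\sqrt n)$.

**Proposition 1.** *Assume (A1)–(A3). Take $\lambda=C_1\sqrt{\log p/n}$ and $\lambda_n=C_2M^2s\sqrt{\log p/n}$, with $C_1$ and then $C_2$ sufficiently large. Then the statistics (2) are regular with correlation matrix $\Theta^0$.*

**Remark 1.** Cui et al. assume that $M^2d=O(\sqrt{\log p})$ and that the eigenvalues of $\Sigma$ are bounded above and below. Either assumption already limits the correlated neighbourhoods to polylogarithmic size. Condition (A3) allows polynomial neighbourhoods, for which $\rho$ matters, at the price of a larger sample.

## 3 Multiple Testing Procedures

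### 3.1 Problem formulation

At threshold $t>0$, coordinate $j$ is selected if $|T_j|\ge t$, and it is assigned the sign of $T_j$. The numbers of discoveries and of sign errors are

$$D(t)=|\{j:|T_j|\ge t\}|,\qquad V(t)=|\{j:|T_j|\ge t,\ \operatorname{sign}(T_j)\ne\operatorname{sign}(\beta^0_j)\}|.$$

Selecting a zero coefficient counts as a sign error. For a procedure with threshold $t$, define

$$\mathrm{FDP_d}=\frac{V(t)}{D(t)\vee1},\qquad \mathrm{FDR_d}=\mathbb E\,\mathrm{FDP_d},\qquad \mathrm{FWER_d}=\mathbb P(V(t)\ge1).$$

### 3.2 The procedures and their limits

We study the two procedures of Cui et al. without modification. Fix $\alpha\in(0,1)$ and $u>0$, and put $t_p=\sqrt{2\log p-2\log\log p}$.

**GMT Procedure.** Use the threshold

$$t_0=\inf\{0\le t\le t_p:\ pG(t)\le\alpha(D(t)\vee1)\}.\tag{3}$$

If the set is empty, use $t_0=\sqrt{2\log p}$.

**GMT$_{\rm FDV}$ Procedure.** Use the threshold $G^{-1}(u/p)$.

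The conditions on dependence and signal strength are as follows.

- **(A4)** For some $\rho,r\in(0,1)$ and some $0\le a_p=o(1/\log p)$,

$$|\{(j,k):|R_{jk}|>a_p\}|=O(p^{1+\rho}),\qquad|\{(j,k):|R_{jk}|>r\}|=O(p).$$

- **(A5)** For some $\sigma\in[0,1)$, there is a nonrandom set $S^*\subset S$ with $|S^*|\ge p^\sigma\vee\log p$ and $\mathbb P(\min_{j\in S^*}|\mu_j|\ge2\sqrt{\log p})\to1$.

**Theorem 1.** *Let $T$ be regular with correlation matrix $R$. Assume $s_0=o(p)$ and (A4).*

*(a) If $\rho+r<1$, then for each fixed $\tau>0$,*

$$\sup_{\tau\le t\le t_p}\left|\frac{V(t)}{pG(t)}-1\right|\xrightarrow{p}0.$$

*Moreover, GMT satisfies $\mathrm{FDP_d}\le\alpha+o_p(1)$ and $\limsup\mathrm{FDR_d}\le\alpha$.*

*(b) If (A5) holds and $\rho+r(1-\sigma)<1$, then GMT satisfies $\mathrm{FDP_d}\xrightarrow{p}\alpha$ and $\mathrm{FDR_d}\to\alpha$.*

**Theorem 2.** *Let $T$ be regular with correlation matrix $R$. Assume $s_0=o(p)$, (A4) with $\rho+r<1$, and $\max_{j\ne k}|R_{jk}|\le r$. For any nonrandom thresholds with $pG(t)\to u$,*

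$$V(t)\xrightarrow{d}\mathrm{Poisson}(u).$$

*In particular, GMT$_{\rm FDV}$ has $\mathrm{FWER_d}\to1-e^{-u}$. If $\beta^0=0$, then for every real $x$,*

$$\mathbb P\Big(\max_jT_j^2\le2\log p-\log\log p+x\Big)\to\exp(-e^{-x/2}/\sqrt\pi).$$

**Remark 2.** Condition (C7) of Cui et al. implies (A4) with $\rho<1/3$, $r=(1-\rho)/(1+\rho)$ and $a_p=(\log p)^{-2-\gamma}$. It is therefore covered by Theorem 1(a). The cutoff $o(1/\log p)$ in (A4) is also weaker than theirs. A common correlation of order $1/\log p$ is known to change the law of the maximum (Mittal and Ylvisaker, 1975).

**Remark 3.** Since $\sum_{j,k}R_{jk}^2\le p\lambda_{\max}(R)$, the first part of (A4) holds whenever $\lambda_{\max}(R)\le p^{\rho'}$ for some $\rho'<\rho$. Thus Theorems 1(a) and 2 allow the largest eigenvalue to grow like any power of $p$ with exponent below $1-r$.

### 3.3 Two-sample multiple hypothesis testing

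For two independent samples, let

$$T_j=\frac{\widehat\beta_j^{d,(1)}-\widehat\beta_j^{d,(2)}}{(\widehat\Theta^{(1)}_{jj}/n_1+\widehat\Theta^{(2)}_{jj}/n_2)^{1/2}}.$$

**Corollary 1.** *Suppose that both samples satisfy the assumptions of Proposition 1. Then $T$ is regular, with $\beta^0=\beta^{(1)}-\beta^{(2)}$ and with $R$ the standardization of $\Theta^{(1)}/n_1+\Theta^{(2)}/n_2$. Hence Theorems 1 and 2 apply under their remaining assumptions.*

## 4 Examples

### 4.1 Sharpness of the boundary

Fix $\rho,r\in(0,1)$. Let $R$ be block diagonal, with $K\to\infty$ blocks of size $\lceil K^{\rho/(1-\rho)}\rceil$ and correlation $r$ inside each block. Then $K\sim p^{1-\rho}$, condition (A4) holds with $a_p=0$, and $\max_{j\ne k}|R_{jk}|=r$.

**Theorem 3.** *Let $T$ be regular with this correlation matrix.*

*(a) Suppose that (A5) holds with $S^*=S$ and $s_0=\lceil p^\sigma\vee\log p\rceil$. Then GMT satisfies*

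$$\mathrm{FDP_d}\xrightarrow{p}\begin{cases}\alpha/2,&\rho+r(1-\sigma)=1,\\0,&\rho+r(1-\sigma)>1.\end{cases}$$

*(b) Suppose that $s_0=o(p)$. The number of sign errors of GMT$_{\rm FDV}$ converges in law to $\mathrm{Poisson}(u/2)$ if $\rho+r=1$, and to $0$ if $\rho+r>1$.*

The inequalities on $(\rho,r,\sigma)$ in Theorems 1(b) and 2 are therefore necessary and sufficient for those limits to hold over the whole class. The factor $1/2$ is the one familiar from the random energy model at its critical temperature (Bovier et al., 2002).

### 4.2 Failure of FDP control

In Theorem 3 the procedures become conservative. The next example shows that GMT can also lose control of the FDP, even though almost every pair of statistics is uncorrelated.

**Theorem 4.** *For every $A>0$, there are correlation matrices $R$, along a sequence $p\to\infty$, with the following properties.*

*(i) All eigenvalues are at least $1/2$, and all off-diagonal entries lie in $[0,1/2]$.*

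*(ii) At most $p^2/(\log p)^A$ entries are nonzero.*

*(iii) If $\beta^0=0$ and $T$ is regular with correlation matrix $R$, then GMT satisfies $\liminf\mathbb P(\mathrm{FDP_d}=1)>0$ at every fixed level $\alpha$.*

The one-sided bound $\mathrm{FDP_d}\le\alpha+o_p(1)$ thus holds for $\rho<1-r$ and can fail with $o(p^2)$ correlated pairs. We make no general claim about this one-sided bound for $1-r\le\rho<1$.

Both examples occur in regression.

**Proposition 2.** *Each example in Theorems 3 and 4 is realized by a Gaussian linear model that satisfies (A1)–(A2) and has $\Theta^0=R$. The statistics (2) are regular in each of the following cases.*

*(i) $\widehat\Theta$ is replaced by the true $\Theta$, and $n\ge s^2(\log p)^7$.*

*(ii) CLIME is used and $n\ge p^{15}$. In Theorem 3, some $n=o(p)$ already suffices if $\rho<1/8$ and $s_0\le\lceil\log p\rceil$.*

## References

Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* 62.

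Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C. and Kato, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35.

Bovier, A. and Kurkova, I. (2004). Derrida's generalised random energy models 1: models with finitely many hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.* 40.

Bovier, A., Kurkova, I. and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

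Cui, C., Jia, J., Xiao, Y. and Zhang, H. (2021). Directional FDR control for sub-Gaussian sparse GLMs. arXiv:2105.00393.

Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Heiny, J., Jiang, T., Pham, T. and Qi, Y. (2026). Maximum of sparsely equicorrelated Gaussian fields and applications. Preprint.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased lasso. *Electron. J. Stat.* 13.

Kluger, D. M. and Owen, A. B. (2024). A central limit theorem for the Benjamini–Hochberg false discovery proportion under a factor model. *Bernoulli* 30.

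Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3.

Shang, Z. and Guo, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. arXiv:2611.32898.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.

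van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

---

# Supplementary Materials

## A Some useful lemmas

The hazard rate $\phi/Q$ is increasing. For $t\ge0$, it lies between $t$ and $t+\min(1,1/t)$.

An *$\epsilon$-grid* of an interval in $[0,2\sqrt{\log p}]$ starts at the right endpoint and multiplies $Q(t)$ by $1+\epsilon$ at each step. The left endpoint is then added. For fixed $\epsilon$, the grid has $O(\log p)$ points, and its gaps are at most $2\epsilon$. Counts are monotone in $t$, so it suffices to prove each uniform limit below on every fixed $\epsilon$-grid.

**Lemma A.1** (Slepian, 1962; Nelson's inequality, see Janson, 1997, Chapter 5).

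*(a) Let $Z,Z^*$ be centered Gaussian vectors with unit variances and $\mathbb EZ_jZ_k\le\mathbb EZ^*_jZ^*_k$ for all $j,k$. Then $\mathbb P(\max_jZ_j<t)\le\mathbb P(\max_jZ^*_j<t)$.*

*(b) If $(W,Z)$ is standard bivariate normal with correlation $\sqrt r$, then $\|\mathbb E(f(Z)\mid W)\|_{L^{1+h}}\le\|f(Z)\|_{L^{1+rh}}$ for $h>0$.*

*(c) A polynomial $F$ of degree $D$ in jointly Gaussian variables satisfies $\|F\|_{L^q}\le(q-1)^{D/2}\|F\|_{L^2}$ for $q\ge2$.*

By (a), and (b) with $h=1$, a standard normal pair with correlation at most $x\in[0,1]$ satisfies

$$\mathbb P(Z_j\ge t,Z_k\ge t)\le Q(t)^{2/(1+x)}\le Q(t)^{2-2x}.\tag{A.1}$$

The next lemma is a version, suited to our parameters, of the trace argument of Arora et al. (2015).

**Lemma A.2.** *Let $P$ be a symmetric $m\times m$ matrix with nonnegative entries and row sums at most one. Suppose that $1_I^TP1_I\le\varphi|I|$ whenever $|I|\le2m_1$, where $m_1\in[m]$. If $\theta=\sqrt\varphi(1+\log m)\le1/2$, then for every integer $\kappa\ge1$,*

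$$\operatorname{tr}P^{2\kappa}\le m\big(\theta^\kappa+4m_1^{-1/2}\big)^2.$$

**Proof.** We first show that principal submatrices of order at most $2m_1$ have spectral norm at most $\theta$. By the Perron–Frobenius theorem, it suffices to bound $f^TPf$ for nonnegative unit vectors $f$ with at most $2m_1$ nonzero entries.

Put $I_v=\{j:f_j>v\}$. For $v\ge w$ we have $I_v\subset I_w$, so

$$1_{I_v}^TP1_{I_w}\le\min(|I_v|,\varphi|I_w|)\le\sqrt{\varphi|I_v||I_w|}.$$

Integrate over $v,w>0$. With $f_{(1)}\ge f_{(2)}\ge\cdots$, the Cauchy–Schwarz inequality gives

$$f^TPf\le\sqrt\varphi\Big\{\sum_if_{(i)}(\sqrt i-\sqrt{i-1})\Big\}^2\le\theta.$$

Now let $f\ge0$ satisfy $\|f\|_1\le1$. The vector $Pf$ has the same properties. Let $I$ and $J$ index the $m_1$ largest entries of $f$ and of $Pf$. Both $f_{I^c}$ and $(Pf)_{J^c}$ have Euclidean norm at most $m_1^{-1/2}$. Since $P$ is a contraction and $|I\cup J|\le2m_1$,

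$$\|Pf\|_2\le\|(Pf_I)_J\|_2+\|f_{I^c}\|_2+\|(Pf)_{J^c}\|_2\le\theta\|f\|_2+2m_1^{-1/2}.$$

Iterate from $f=e_j$, and use $\operatorname{tr}P^{2\kappa}=\sum_j\|P^\kappa e_j\|_2^2$. ∎

In the next two lemmas, $X=U+\Delta$ has dimension $m\asymp p$, with $U$ and $\Delta$ as in Definition 1, and $Z\sim N(0,\operatorname{Cov}U)$. We write $|\nabla^lf|_1$ for the sum of the absolute values of all entries of the $l$th derivative of $f$. The interpolation and smoothing follow Chernozhukov et al. (2013).

**Lemma A.3.** *If $f$ has bounded derivatives up to order three, then*

$$|\mathbb Ef(U)-\mathbb Ef(Z)|\le\sup_x|\nabla^3f(x)|_1\sum_i\mathbb E\|\xi_i\|_\infty^3.$$

**Proof.** Take $Z$ independent of $U$, and put $U_v=\sqrt vU+\sqrt{1-v}Z$. Gaussian integration by parts gives

$$\frac d{dv}\mathbb Ef(U_v)=\frac12\sum_i\Big\{v^{-1/2}\mathbb E\langle\xi_i,\nabla f(U_v)\rangle-\mathbb E\langle\operatorname{Cov}\xi_i,\nabla^2f(U_v)\rangle\Big\}.$$

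Expand both terms about $U_v-\sqrt v\xi_i$, which is independent of $\xi_i$. The gradient term has mean zero, and the Hessian terms cancel. The remainders inside the braces total at most $\frac32\sup|\nabla^3f|_1\mathbb E\|\xi_i\|_\infty^3$. Integrate over $v\in[0,1]$. ∎

**Lemma A.4.** *(a) Let $\nu_0\to\infty$, and let $\Gamma=\Gamma_p:[0,\infty)\to[0,1]$ have a bounded Lipschitz constant. Suppose that $N_Z(t)/(mQ(t))-\Gamma(t)=o_p(1)$ uniformly over $t\ge0$ with $mQ(t)\ge\nu_0/3$. Then, for fixed $\tau>0$, the same holds for $N_X$ uniformly over $t\ge\tau$ with $mQ(t)\ge\nu_0$.*

*(b) Let $t\le2\sqrt{\log p}$ and $mQ(t)=O(1)$. If $N_Z(t)$ converges in law, then $N_X(t)$ has the same limit.*

**Proof.** Let $\omega\to\infty$ slowly, and put $\gamma=\omega\sqrt{\log p}$ and $\delta=\sqrt\omega/\gamma$. We may arrange that

$$\gamma^3(\log\log p)^2\sum_i\mathbb E\|\xi_i\|_\infty^3\to0,\qquad\mathbb P(\|\Delta\|_\infty>\delta)\to0.$$

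A shift of $t$ by $O(\delta)$ changes $Q(t)$ by a factor $1+o(1)$. With $g(v)=1/(1+e^{-v})$, define

$$\widetilde N_x(t)=\sum_jg(\gamma(x_j-t))=\int N_x(t+v/\gamma)g'(v)\,dv.$$

We use $g'(v)\le e^{-|v|}$, $|g^{(l)}|\le g$ for $l\le3$, and $g(v)\le e^v\le2g(v)$ for $v\le0$. When $\|\Delta\|_\infty\le\delta$, the last bound and monotonicity give

$$\widetilde N_U(t+2\delta)-2e^{-\sqrt\omega}\widetilde N_U(t+\delta)\le N_X(t)\le\frac{\widetilde N_U(t-2\delta)}{g(\sqrt\omega)}.\tag{A.2}$$

(a) Let $\mathcal I=\{t\ge\tau/2:mQ(t)\ge\nu_0/2\}$. With probability tending to one, $N_Z(t')\le2mQ(t')$ for all $t'\le\sup\mathcal I$; for negative $t'$ this is trivial. On that event, $N_Z(t+v/\gamma)\le2e^{|v|/2}mQ(t)$ for all $t\in\mathcal I$ and all real $v$. Splitting the integral at $|v|=\sqrt\omega$ shows that $\widetilde N_Z(t)/(mQ(t))=\Gamma(t)+o_p(1)$ uniformly on $\mathcal I$.

Take an $\epsilon$-grid $t_1,\dots,t_J$ of $\mathcal I$, put $k=\epsilon^{-1}\log(2J)$, and define

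$$F_i(x)=1+\frac12\Big\{\frac{\widetilde N_x(t_i)}{mQ(t_i)}-\Gamma(t_i)\Big\},\qquad F=\frac1k\log\sum_i(F_i^k+F_i^{-k}).$$

Then $0\le F-\max_i|\log F_i|\le\epsilon$. For $1\le l\le3$, we have $|\nabla^lF_i|_1\le\gamma^lF_i$. It follows that $|\nabla^lF_i^{\pm k}|_1\le C(k\gamma)^lF_i^{\pm k}$, and hence $|\nabla^lF|_1\le Ck^{l-1}\gamma^l$.

Apply Lemma A.3 to a smooth function of $F$ that is zero below $2\epsilon$ and one above $3\epsilon$. Its third derivative is $O(k^2\gamma^3)$, so $\mathbb P(F(U)>3\epsilon)\to0$. Thus the uniform limit holds for $\widetilde N_U$, and (A.2) completes the proof.

(b) Since $\phi(z)\le\phi(t)e^{t|z-t|}$, for any $\gamma\ge2t$ we have

$$\mathbb E|\widetilde N_Z(t)-N_Z(t)|\le m\int e^{-\gamma|z-t|}\phi(z)\,dz\le4m\phi(t)/\gamma.\tag{A.3}$$

Hence $\mathbb E|\widetilde N_Z(t')-N_Z(t)|\to0$ when $|t'-t|\le2\delta$. For fixed $\theta>0$, the function $\exp\{-\theta\widetilde N_x(t')\}$ has third derivative $O(\gamma^3)$. Lemma A.3 and convergence of Laplace transforms show that $\widetilde N_U(t')$ has the required limit. Now use (A.2). ∎

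## B Proofs of Proposition 1 and Corollary 1

We use the decomposition of Cui et al., keeping track of $M$ and $d$. Put $\delta_n=\sqrt{\log p/n}$. Note that $M\ge\Theta_{jj}\ge1/\Sigma_{jj}\ge c$ and $\lambda_{\min}(\Sigma)\ge1/M$. By sub-Gaussian tail bounds, with probability tending to one,

$$\|\dot\ell_n(\beta^0)\|_\infty\le\lambda/2,\qquad\|\Sigma_n(\beta^0)-\Sigma\|_\infty\le C\delta_n.$$

We work on this event.

Let $v=(\widehat\beta-\beta^0)/(1\vee\|\widehat\beta-\beta^0\|_1)$. By convexity, the Lasso objective at $\beta^0+v$ is at most its value at $\beta^0$. The linear predictors are bounded along this segment, so

$$c\,v^T\Sigma_n(\beta^0)v\le2\lambda\|v_S\|_1-\tfrac\lambda2\|v\|_1.$$

This gives $\|v\|_1\le4\sqrt s\|v\|_2$. Since $sM\delta_n\to0$, we get $v^T\Sigma_n(\beta^0)v\ge\|v\|_1^2/(32sM)$. Therefore $\|v\|_1\le CMs\delta_n<1$, and $v=\widehat\beta-\beta^0$.

On the segment from $\beta^0$ to $\widehat\beta$, we now have $\|\Sigma_n(\beta)-\Sigma\|_\infty\le CMs\delta_n$. Thus $\Theta_j$ is feasible for CLIME, and $\|\widehat\Theta_j\|_1\le\|\Theta_j\|_1\le M$. Together with $\widehat\Theta_j-\Theta_j=\Theta(\Sigma\widehat\Theta_j-e_j)$, this yields

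$$\|\widehat\Theta_j-\Theta_j\|_\infty\le CM^3s\delta_n,\qquad\|\widehat\Theta_j-\Theta_j\|_1\le2d\|\widehat\Theta_j-\Theta_j\|_\infty.$$

Let $\overline\Sigma$ be the average of $\Sigma_n$ over the segment. Then

$$\widehat\beta^d-\beta^0=\Theta\dot\ell_n(\beta^0)+(\widehat\Theta-\Theta)\dot\ell_n(\beta^0)+(I-\widehat\Theta\overline\Sigma)v.$$

The last two terms have sup-norm at most $CM^3s(s+d)\delta_n^2=o((n\log p)^{-1/2})$.

Take $\mu_j=\sqrt n\beta_j^0/\widehat\Theta_{jj}^{1/2}$ and $\xi_{ij}=\Theta_j^Tx_i\varepsilon_i/\sqrt{n\Theta_{jj}}$. Then $\operatorname{Cov}U=\Theta^0$ and $\sum_i\mathbb E\|\xi_i\|_\infty^3\le CM^3/\sqrt n$. Given the design, $U_j$ has variance proxy at most $C(1+M^2\delta_n)$, so $\|U\|_\infty=O_p(\sqrt{\log p})$. Finally, $\max_j|\widehat\Theta_{jj}/\Theta_{jj}-1|=o(1/\log p)$. These bounds prove Proposition 1.

For Corollary 1, subtract the two expansions. Each standardized difference combines the two one-sample terms with coefficients of absolute value at most one, and its estimated variance has relative error $o_p(1/\log p)$. ∎

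## C Proof of Theorem 1

In Sections C.1 and C.2, $Z\sim N(0,R)$ has dimension $m$ and unit variances. For some $a\le1/\log m$, we assume that

$$\mathcal A=\{(j,k):|R_{jk}|>a\},\qquad\mathcal B=\{(j,k):R_{jk}>r\}$$

satisfy

$$|\mathcal A|\le C_0m^{1+\rho},\qquad|\mathcal B|\le C_0m.\tag{C.1}$$

We also assume $\rho+r(1-\sigma)<1$. Put $r_0=(1-\rho)/4$, and call $j,k$ *linked* if $r_0<R_{jk}\le r$.

### C.1 Breaking up the clusters

**Proposition 3.** *There are $c_0>0$ and $m_0$, depending only on $(\rho,r,\sigma,C_0)$, such that the following holds for $m\ge m_0$. If $\nu=mQ(t)\ge m^{\sigma-c_0}$, then $E=\{j:Z_j\ge t\}$ has a random subset $E'$ such that*

$$\mathbb E|E\setminus E'|\le m^{-c_0}\nu,$$

*and each member of $E'$ is linked to fewer than $m^{-c_0}\nu$ members of $E'$.*

**Proof.** Write $Q=Q(t)$, and set

$$h=\frac{1-\rho-r(1-\sigma)}5,\quad\eta=\frac{h^2}4,\quad\kappa=\lceil1/\eta\rceil,\quad c_0=\frac h{8\kappa},\quad\ell=\lceil m^{-c_0}\nu\rceil.$$

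Call an index *good* if its row contains at most $m^{\rho+\eta}$ pairs of $\mathcal A$ and at most $m^\eta$ pairs of $\mathcal B$. At most $2C_0m^{1-\eta}$ indices are not good.

*Step 1: construction of $E'$.* Go through the linked pairs of good members of $E$ in a fixed order. Accept a pair if both its endpoints lie in fewer than $\ell$ pairs accepted so far. Let $F$ be the adjacency matrix of the accepted pairs. Call an index *saturated* if it lies in $\ell$ accepted pairs, and let $E'$ consist of the good, unsaturated members of $E$.

Every rejected pair has a saturated endpoint. Hence all links within $E'$ were accepted, and each member of $E'$ has at most $\ell-1<m^{-c_0}\nu$ of them.

It remains to count the saturated indices. Define

$$P=\frac{\mathbb EF}{\ell Q}.$$

This matrix is symmetric, nonnegative and supported on linked pairs of good indices. Its row sums are at most one, because row $j$ of $F$ sums to at most $\ell\,1\{j\in E\}$. The expected number of saturated indices is at most $Q\,1^TP1$.

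*Step 2: small sets carry little mass.* Let $|I|\le m^{\rho+h}$, and suppose first that $R_{jk}\le r$ for all distinct $j,k\in I$. With $N=|E\cap I|$,

$$\ell^{-1}1_I^TF1_I\le\chi(N):=N\min\{1,(N-1)/\ell\}.$$

With the convention $0^0=1$, define

$$\psi(N)=\sum_{i=0}^{N-1}\{1-(1-1/\ell)^i\}=N-\ell+\ell(1-1/\ell)^N.$$

The $i$th summand lies between $\frac12\min(1,i/\ell)$ and $\min(1,i/\ell)$. By concavity of this minimum, $\chi/4\le\psi\le\chi$.

Let $J$ contain each member of $I$ independently with probability $1/\ell$. Then

$$\mathbb E(1-1/\ell)^N=\mathbb P(Z_j<t\text{ for all }j\in J).$$

The mean of $N$ does not depend on $R$. Lemma A.1(a), applied conditionally on $J$, therefore gives $\mathbb E\psi(N)\le\mathbb E\psi(N^*)$, where $N^*$ is the count for $|I|$ variables with common correlation $r$.

Given their common factor $W$, the count $N^*$ is binomial with success probability $Y=Q((t-\sqrt rW)/\sqrt{1-r})$. Thus

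$$\mathbb E\chi(N^*)\le\mathbb E\min\{|I|Y,\ |I|^2Y^2/\ell\}\le|I|(|I|/\ell)^h\,\mathbb EY^{1+h}.$$

Lemma A.1(b) gives $\mathbb EY^{1+h}\le Q^{1+h\varrho}$, where $\varrho=(1-r)/(1+rh)$. Consequently,

$$1_I^TP1_I\le4|I|\,(|I|Q^\varrho/\ell)^h.$$

We have $\ell\ge m^{1-c_0}Q$, $Q\ge m^{-(1-\sigma+c_0)}$ and $1-\varrho\le\min(1,r+h)$. Hence

$$|I|Q^\varrho/\ell\le m^{\rho+h-1+2c_0+(r+h)(1-\sigma)}\le m^{-h},$$

and so $1_I^TP1_I\le4m^{-4\eta}|I|$.

Now let $I$ be any set of at most $m^{\rho+h}$ good indices. Mark its members independently with probability $w=m^{-\eta}/4$. Let $I'$ consist of the marked indices that form no $\mathcal B$-pair with another marked index. The preceding bound applies to $I'$, and $\mathbb E|I'|\le w|I|$. A linked pair in $I$ survives with probability at least $w^2(1-2wm^\eta)=w^2/2$. Averaging gives

$$1_I^TP1_I\le32m^{-3\eta}|I|.\tag{C.2}$$

Since $P$ vanishes outside the good indices, (C.2) holds for every $I$ with $|I|\le m^{\rho+h}$.

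*Step 3: the total mass is small.* Apply Lemma A.2 with $m_1=\lfloor m^{\rho+h}/2\rfloor$. For large $m$ we have $\theta\le m^{-\eta}$, and therefore

$$\operatorname{tr}P^{2\kappa}\le Cm^{1-\rho-h}.$$

Put $q=\lceil\log m/\log\log m\rceil$. Define $L_{jk}=R_{jk}^q$ if both indices are good, and $L_{jk}=0$ otherwise. By the Schur product theorem, $L$ is positive semidefinite. Its trace is at most $m$. Its absolute row sums, and hence its eigenvalues, are at most $m^{\rho+\eta}+ma^q\le2m^{\rho+\eta}$.

Let $\lambda_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $P$. Hölder's inequality with the nonnegative weights $v_i^TLv_i$ gives

$$\operatorname{tr}(LP)=\sum_i\lambda_i\,v_i^TLv_i\le m^{1-1/(2\kappa)}\big(2m^{\rho+\eta}\operatorname{tr}P^{2\kappa}\big)^{1/(2\kappa)}\le Cm^{1-(h-\eta)/(2\kappa)}\le Cm^{1-3c_0}.$$

On the support of $P$, we have $L_{jk}\ge r_0^q=m^{-o(1)}$. It follows that $1^TP1\le m^{1-2c_0}$ for large $m$. Finally,

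$$\mathbb E|E\setminus E'|\le(2C_0m^{-\eta}+m^{-2c_0})\nu\le m^{-c_0}\nu.\qquad∎$$

### C.2 A uniform law of large numbers

**Proposition 4.** *Suppose in addition that $a=o(1/\log m)$. If $\nu_0\to\infty$ and $\nu_0\ge cm^\sigma$, then*

$$\sup_{t\ge0:\ mQ(t)\ge\nu_0}\left|\frac{N_Z(t)}{mQ(t)}-1\right|\xrightarrow{p}0.$$

**Proof.** We treat the weak correlations by separating off the low-order Hermite terms, a device also used by Delattre and Roquain (2016) and Shang and Guo (2026).

Let $H_l$ be the orthonormal Hermite polynomials, so that $\mathbb EH_l(Z_j)H_{l'}(Z_k)=R_{jk}^l1\{l=l'\}$. The Hermite coefficients of $1\{z\ge t\}/Q(t)$ are $b_0(t)=1$ and

$$b_l(t)=\frac{H_{l-1}(t)\phi(t)}{\sqrt l\,Q(t)},\qquad l\ge1.$$

Recall that $\sqrt{l!}H_l(t)=\mathbb E(t+\mathrm i\zeta)^l$ for standard normal $\zeta$. Since $t^2\le2\log m$ in our range, for large $m$ and all $l\ge1$,

$$b_l(t)^2\le(t+\sqrt l)^{2l}/l!\le(12\log m)^l.\tag{C.3}$$

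Put $l_0=\lceil\log\log m\rceil$ and $\overline H_l=m^{-1}\sum_jH_l(Z_j)$, and define

$$\Pi(t)=\sum_{l=0}^{l_0}b_l(t)\overline H_l.$$

We have $\mathbb E\overline H_l^2\le a^l+C_0m^{\rho-1}$ and $(12\log m)^{l_0}=m^{o(1)}$. Hence

$$\mathbb E\sup_t|\Pi(t)-1|\le\sum_{l\ge1}(12a\log m)^{l/2}+m^{-(1-\rho)/2+o(1)}\to0.\tag{C.4}$$

Fix $t$, and take $E'$ from Proposition 3. Put $\nu=mQ(t)$, $W=|E|/\nu$ and $W'=|E'|/\nu$. We bound $\mathbb EW'^2$ by considering four kinds of pairs. All bounds are uniform in $t$.

- Pairs in $\mathcal B$, including the diagonal, contribute at most $C_0/\nu$.
- Linked pairs contribute at most $m^{-c_0}$, by Proposition 3.
- Pairs in $\mathcal A$ with $R_{jk}\le r_0$ contribute at most $C_0m^{\rho-1+2r_0}=C_0m^{-(1-\rho)/2}$, by (A.1).
- Pairs outside $\mathcal A$ contribute at most

$$\sum_{l\ge0}b_l(t)^2\,m^{-2}\!\!\sum_{(j,k)\notin\mathcal A}\!\!R_{jk}^l\le\mathbb E\Pi(t)^2+m^{\rho-1+o(1)}+\sum_{l>l_0}(12a\log m)^l.$$

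Altogether,

$$\mathbb EW'^2\le\mathbb E\Pi^2+C_0/\nu+o((\log m)^{-2}).$$

Next, $0\le W-W'\le m$ and $\mathbb E(W-W')\le m^{-c_0}$. Hölder's inequality, Lemma A.1(c) and (C.3) give

$$\mathbb E|(W-W')\Pi|\le m^{1/q-c_0(1-1/q)}\|\Pi\|_{L^q}\le m^{-c_0/2+o(1)}$$

for a sufficiently large fixed $q$. By orthogonality, $\mathbb EW\Pi=\mathbb E\Pi^2$. Therefore

$$\mathbb E(W'-\Pi)^2=\mathbb EW'^2-\mathbb E\Pi^2+2\mathbb E\{(W-W')\Pi\}\le C_0/\nu+o((\log m)^{-2}).$$

An $\epsilon$-grid has $O(\log m)$ points, and the values $1/\nu$ on it sum to $O(1/\nu_0)$. Markov's inequality and a union bound show that both $W-W'$ and $W'-\Pi$ tend to zero in probability, uniformly on the grid. Combine this with (C.4). ∎

### C.3 Completing the proof of Theorem 1

Put $X=U+\Delta$. For $t>0$, the sign condition on $\mu$ implies

$$N_{(X_{S^c},-X_{S^c})}(t)\le V(t)\le N_{(X,-X)}(t).\tag{C.5}$$

Both doubled vectors have dimension $m\sim2p$, and their Gaussian counterparts satisfy (C.1) with $a=a_p$. Proposition 4 and Lemma A.4(a) give

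$$\sup_{t\ge\tau:\ pG(t)\ge\nu_0}\left|\frac{V(t)}{pG(t)}-1\right|\xrightarrow{p}0\tag{C.6}$$

whenever $\nu_0\to\infty$, $\nu_0\ge cp^\sigma$ and $\rho+r(1-\sigma)<1$.

Note that $pG(t_p)\asymp\sqrt{\log p}$. Suppose that the set in (3) is nonempty. Then $t_0\ge G^{-1}(\alpha)>0$. For $t<t_0$, we have $pG(t)>\alpha D(t_0)$. For $t$ in the set and large $p$, we have $pG(t)\le\alpha D(t_0)$. By continuity of $G$,

$$pG(t_0)=\alpha D(t_0),\qquad\mathrm{FDP_d}=\alpha\frac{V(t_0)}{pG(t_0)}.\tag{C.7}$$

(a) Use (C.6) with $\sigma=0$ and $\nu_0=pG(t_p)$. This proves the uniform limit, and with (C.7) it handles the case of a nonempty set. Otherwise $t_0=\sqrt{2\log p}$. Since $pG(\sqrt{2\log p})\to0$, Markov's inequality and Lemma A.4(b) show that $V(\sqrt{2\log p})=0$ with probability tending to one.

(b) Each $U_j$ has unit variance. By (A5) and Markov's inequality, all but $o_p(|S^*|)$ members of $S^*$ have $|T_j|\ge t_p$. Hence, with probability tending to one, the set in (3) is nonempty and $pG(t_0)\ge\alpha|S^*|/2$. Apply (C.6) and (C.7).

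In both parts, the statement about $\mathrm{FDR_d}$ follows because $0\le\mathrm{FDP_d}\le1$. ∎

## D Proof of Theorem 2

By (C.5) and Lemma A.4(b), it suffices to consider a Gaussian vector $Z$. We may assume (C.1) with $a=o(1/\log m)$, $R_{jk}\le r$ for $j\ne k$, and $mQ(t)\to u$. We must show that $N_Z(t)$ converges to $\mathrm{Poisson}(u)$.

Take $\gamma=(\log m)^2$ and fix $\theta>0$. With $g$ as in Lemma A.4, put

$$g_j=g(\gamma(z_j-t)),\qquad\dot g_j=\partial g_j/\partial z_j,\qquad F(z)=\exp\Big(-\theta\sum_jg_j\Big).$$

Let $\mathbb E_v$ and $\mathbb P_v$ refer to the covariance matrix $vR+(1-v)I$. Gaussian integration by parts gives

$$\frac d{dv}\mathbb E_vF=\frac{\theta^2}2\sum_{j\ne k}R_{jk}\,\mathbb E_v(\dot g_j\dot g_kF).\tag{D.1}$$

We show that this derivative tends to zero uniformly in $v\in[0,1]$.

*Pairs outside $\mathcal A$.* The joint density $f$ of such a pair is log-concave. Its tangent bound at $(t,t)$ gives

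$$f(z,z')\le f(t,t)e^{2t(|z-t|+|z'-t|)}.$$

Since $at^2\to0$, we have $f(t,t)\le C\phi(t)^2\le Ct^2/m^2$. Also, $\dot g_j\le\gamma e^{-\gamma|z_j-t|}$. Thus $\mathbb E_v\dot g_j\dot g_k\le Ct^2/m^2$, and these pairs contribute $O(at^2)=o(1)$.

*Pairs in $\mathcal A$.* Let $\mathcal E$ be the event that both coordinates of some off-diagonal pair in $\mathcal A$ exceed $t-1/t$. Note that $mQ(t-1/t)\asymp1$. By (A.1), the pairs with $vR_{jk}\le r_0$ contribute $O(m^{-(1-\rho)/2})$ to $\mathbb P_v(\mathcal E)$.

The remaining pairs are linked under $\mathbb P_v$. Apply Proposition 3 with $\sigma=0$ at the threshold $t-1/t$. Here $m^{-c_0}\nu<1$, so $E'$ contains no link. Moreover, $\mathbb P_v(E\ne E')\le Cm^{-c_0}$. Hence $\mathbb P_v(\mathcal E)\le m^{-c}$, uniformly in $v$.

On $\mathcal E^c$, every off-diagonal pair in $\mathcal A$ has $g_jg_k\le e^{-\gamma/t}$. On $\mathcal E$, we use

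$$\theta^2\sum_{j,k}g_jg_kF\le\sup_{x\ge0}x^2e^{-x}\le1.$$

Since $\dot g_j\le\gamma g_j$, these pairs contribute at most $C\gamma^2(m^{-c}+m^2e^{-\gamma/t})=o(1)$ to (D.1).

We conclude that $\mathbb E_1F-\mathbb E_0F\to0$. By (A.3), we may replace $F$ by $e^{-\theta N_Z(t)}$ in both expectations. At $v=0$ the count is binomial and converges to $\mathrm{Poisson}(u)$, so the same limit holds at $v=1$.

For the last assertion, $t^2=2\log p-\log\log p+x$ gives $pG(t)\to e^{-x/2}/\sqrt\pi$. ∎

## E Proofs for the Examples

### E.1 Proof of Theorem 3

For $j$ in block $i$, write $Z_j=\sqrt rW_i+\sqrt{1-r}\,\zeta_j$, where all variables on the right are independent standard normals. Put

$$w=\sqrt{2\log K},\qquad\Gamma(t)=\Phi\Big(\frac{w-\sqrt r\,t}{\sqrt{1-r}}\Big).$$

With probability tending to one, $\max_i|W_i|\le w$.

Let $f_t$ be the density of $W_1$ given $Z_1\ge t$. It is a mixture of normal densities with variance $1-r$, so $f_t$ and $f_t'$ are uniformly bounded. By Bayes' formula,

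$$\frac{\mathbb E(N_Z(t)\mid W)}{pQ(t)}=\frac1K\sum_i\frac{f_t(W_i)}{\phi(W_i)}.$$

Let $\Lambda$ be the distribution function of the signed measure $K^{-1}\sum_i\delta_{W_i}/\phi(W_i)-dx$, normalized by $\Lambda(0)=0$. It has mean zero, and

$$\mathbb E\Lambda(x)^2\le\frac1K\int_0^{|x|}\frac{dy}{\phi(y)}\le\frac{Ce^{(x^2-w^2)/2}}{1+|x|}.$$

Integration by parts therefore gives

$$\sup_{t\ge0}\Big|\int_{-w}^wf_t\,d\Lambda\Big|\le C\Big(|\Lambda(w)|+|\Lambda(-w)|+\int_{-w}^w|\Lambda|\Big)=O_p(w^{-1/2}).$$

Also, $\int_{-w}^wf_t=\mathbb E(\Gamma(Z_1)\mid Z_1\ge t)+o(1)=\Gamma(t)+o(1)$ uniformly in $t\ge0$. Indeed, for $t\ge w/2$ the mean overshoot is at most $2/w$, and for $t\le w/2$ both quantities tend to one. Thus

$$\sup_{t\ge0}\left|\frac{\mathbb E(N_Z(t)\mid W)}{pQ(t)}-\Gamma(t)\right|\xrightarrow{p}0.\tag{E.1}$$

The same statement holds for $-Z$.

(a) We have $\mathbb E\operatorname{Var}(N_Z(t)\mid W)\le pQ(t)$. By Chebyshev's inequality on a grid, (E.1) holds for the count itself over $pQ(t)\ge\nu_0$, for any $\nu_0\to\infty$. By Markov's inequality on the same grid, removing the coordinates in $S$ changes the normalized count by $O_p(s_0\log p/p)=o_p(1)$. Lemma A.4(a) and (C.5) now give

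$$V(t)/(pG(t))=\Gamma(t)+o_p(1)$$

uniformly on $[G^{-1}(\alpha),t_p]$.

As in Section C.3, with probability tending to one, (C.7) holds and $pG(t_0)\ge\alpha s_0/2$. On the other hand,

$$pG(t_0)\le\alpha\{s_0+V(t_0)\}\le\alpha s_0+(\alpha+o_p(1))pG(t_0).$$

So $pG(t_0)$ is of order $s_0$, and $t_0=\sqrt{2(1-\sigma)\log p}+o_p(1)$. Since $w=\sqrt{2(1-\rho)\log p}+o(1)$, the value $\Gamma(t_0)$ tends to $1/2$ or $0$ in the two stated cases. Apply (C.7).

(b) Let $pG(t)=u$. Given $W$, the events $|Z_j|\ge t$ are independent. On $\max_i|W_i|\le w$, their probabilities tend to zero uniformly. By (E.1), these probabilities sum to $u\Gamma(t)+o_p(1)$, which tends to $u/2$ or $0$. Poisson approximation for independent Bernoulli variables gives the Gaussian limit. Removing $S$ changes the count by a variable of mean $us_0/p\to0$. Lemma A.4(b) and (C.5) complete the proof. ∎

### E.2 Proof of Theorem 4

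The construction imitates the likelihood ratio on the detection boundary for sparse normal means (Ingster, 1997).

*Construction.* Fix $\vartheta\in(1,2)$, and let the integer $K$ tend to infinity. Define $v>0$ by $(\vartheta-\frac12)v^2=\log K$, and set

$$z=\vartheta v,\qquad k=\Big\lceil\frac1{KQ(z)}\Big\rceil,\qquad p=K^{4k}.$$

Both $k$ and $\log p$ equal $K^{\eta+o(1)}$, where $\eta=(\vartheta-1)^2/(2\vartheta-1)$. Index the coordinates by $j=(i_1,\dots,i_k,i')\in[K]^k\times[K^{3k}]$, and put

$$Z_j=\frac1{\sqrt{2k}}\sum_{l=1}^kW_{l,i_l}+\frac{\zeta_j}{\sqrt2},$$

with independent standard normals on the right. Let $R=\operatorname{Cov}Z$. Property (i) is immediate. The fraction of correlated pairs is at most $k/K=(\log p)^{-(1-\eta)/\eta+o(1)}$. Taking $\vartheta$ close to one gives (ii).

*An exponential average.* Let $\gamma=v\sqrt{2k}$, so that $\gamma^2\le\log p$, and define

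$$Y(x)=\frac1p\sum_je^{\gamma x_j-\gamma^2/2}.$$

Then

$$\mathbb E(Y(Z)\mid W)=\prod_{l=1}^kY_l,\qquad Y_l=\sum_{i=1}^Ke^{v(W_{l,i}-z)}.$$

The conditional variance, divided by the squared conditional mean, is at most $e^{\gamma^2/2}K^{-3k}\le K^{-k}$. Hence $Y(Z)=(1+o_p(1))\prod_lY_l$.

Let $X$ be one summand of $Y_l$. Completing the square gives

$$\mathbb E(X;X>1)\le\frac{\phi(z)}{z-v},\qquad\mathbb E(X^2;X\le1)\le\frac{\phi(z)}{2v-z}.$$

Both bounds are $O(1/(kK))$. Moreover, $kK\,\mathbb P(X\ge x)\to x^{-\vartheta}$ for fixed $x>0$.

Let $Y_l'$ be the sum of the summands that are at most one. Since $\mathbb EY_l=1$,

$$\mathbb E(Y_l-Y_l')=1-\mathbb EY_l'\le C/k,\qquad\mathbb E(Y_l'-1)^2\le C/k.$$

Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\mathbb P(Y_l'<1/2)\le e^{-ck}$. For $y\ge1/2$ we have $\log y\ge(y-1)-(y-1)^2$. By Chebyshev's and Markov's inequalities, there is therefore a constant $c_1>0$ such that

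$$\mathbb P\Big(\prod_{l\ge2}Y_l\ge c_1\Big)\ge\frac34$$

for large $K$. The same moment bounds give $\mathbb P(\max_lY_l\ge x)\le C/x$ for $x\ge4$.

Fix $x\ge4$ with $C/x\le1/4$ and $c_1x\ge9/\alpha$. For each $l$, consider the event that $Y_l\ge x$, all other factors are below $x$, and their product is at least $c_1$. These $k$ events are disjoint. By independence, each has probability at least $(1-o(1))x^{-\vartheta}/(2k)$. Thus

$$\liminf\mathbb P(Y(Z)\ge8/\alpha)>0.$$

For $1\le l\le3$, we have $|\nabla^l\log Y|_1\le C\gamma^l$. Apply Lemma A.3 to a smooth cutoff of $\log Y$, and note that $\gamma\|\Delta\|_\infty=o_p(1)$. This yields

$$\liminf\mathbb P(Y(T)\ge3/\alpha)>0.\tag{E.2}$$

*Consequence for GMT.* Suppose that GMT selects nothing. By (C.7), the set in (3) is empty. Hence $N_T(t)\le2pQ(t)/\alpha$ for all real $t\le t_p$, and $\max_jT_j<\sqrt{2\log p}$. It follows that

$$Y(T)=\int\gamma e^{\gamma t-\gamma^2/2}\frac{N_T(t)}p\,dt\le\frac2\alpha+\frac2\alpha Q(t_p)\,p^{\sqrt2-1/2}=\frac2\alpha+o(1).$$

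By (E.2), GMT makes a selection with probability bounded away from zero. Since $\beta^0=0$, every selection is an error. ∎

### E.3 Proof of Proposition 2

Let $\zeta_i$ have independent Rademacher entries. Take $x_i=\tau R^{-1/2}\zeta_i$ and $y_i=x_i^T\beta^0+\varepsilon_i$, with independent standard normal errors. Then $\Theta=R/\tau^2$.

For Theorem 3, take $\tau=1$, and give each nonzero coefficient the value $3\delta_n$, where $\delta_n=\sqrt{\log p/n}$. On a block of size $d$, with $\Pi$ the averaging matrix,

$$R^{-1/2}=(1-r)^{-1/2}(I-\Pi)+(1-r+dr)^{-1/2}\Pi.$$

Hence $\|x_i\|_\infty\le3/\sqrt{1-r}$. For Theorem 4, take $\tau=(2p)^{-1/2}$ and $\beta^0=0$, so that $\|x_i\|_2\le1$. Conditions (A1) and (A2) hold at all the stated sample sizes.

(i) Let $\widehat\Theta=\Theta$. Then $\xi_i=R^{1/2}\zeta_i\varepsilon_i/\sqrt n$, and

$$\sum_i\mathbb E\|\xi_i\|_\infty^3\le C(\log p)^{3/2}/\sqrt n.$$

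The coordinates of $R^{\pm1/2}\zeta_i$ are sub-Gaussian with bounded variance proxies. Bernstein's inequality gives $\|I-\Theta\Sigma_n\|_\infty=O_p(\delta_n)$.

When $\|\dot\ell_n(\beta^0)\|_\infty\le\lambda/2$, the definition of the Lasso gives $\|\widehat\beta\|_1\le\|\beta^0\|_1+\frac12\|\widehat\beta-\beta^0\|_1$. Hence $\|\widehat\beta-\beta^0\|_1\le4\|\beta^0\|_1$. The remainder $\Delta=\tau\sqrt n(I-\Theta\Sigma_n)(\widehat\beta-\beta^0)$ therefore has sup-norm $O_p(s\log p/\sqrt n)$. Definition 1 holds when $n\ge s^2(\log p)^7$.

(ii) In Theorem 3, both $M$ and $d$ are $O(p^\rho)$. In Theorem 4, $M\le2p^2$ and $d\le p$. So (A3) holds at the stated sample sizes, and Proposition 1 applies.

In both cases, the signals in Theorem 3 satisfy $\mu_j=(3+o_p(1))\sqrt{\log p}$ uniformly over $S$, which gives (A5) in part (a). ∎
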